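# Approximation Schemes for Partitioning Rectangles and Boxes with Interior Points

Claude

*Autonomous unpublished manuscript*

*Abstract:* Given a rectangle containing $n$ points, we wish to cut it into rectangles, none with a point in its interior, using cuts of least total length. Gonzalez and Zheng gave constant factor approximations for this NP-hard problem, and Mitchell's method later gave ratio $1+\varepsilon$ in time $n^{O(1/\varepsilon)}$. We obtain ratio $1+\varepsilon$ deterministically in $O(n\log n)$ time on a real RAM, for every fixed $\varepsilon>0$. The hidden constant is doubly exponential in $1/\varepsilon$. We also give a polynomial time approximation scheme for the corresponding problem on boxes in every fixed dimension $d$. For $d\ge3$ the best earlier ratio known to us is $2d-4+4/d$.

*Keywords:* Approximation schemes, rectangular partitions, box partitions, near-linear time complexity.

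## *Introduction.*

Minimum edge length rectangular partitions were introduced by Lingas, Pinter, Rivest and Shamir [LPRS] in connection with VLSI routing. In the version called RG-P, the boundary is a rectangle and the holes are points, each of which must lie on an edge of the partition. This version is already NP-hard [LPRS]. In its $d$-dimensional form, a box is cut into boxes and the total $(d-1)$-volume of the cuts is minimized.

Our starting point is the paper of Gonzalez and Zheng [GZ1], which approximates RG-P within $3+\sqrt3$ in $O(n^2)$ time and within $3$ in $O(n^4)$ time (see also [GZ3]). Later work improved either the time or the ratio. Constant ratios were obtained in $O(n\log n)$ time ([L], [GRZ]). Optimal guillotine partitions gave smaller constants at a higher cost ([GZ2], [GRSZ]). Mitchell's $m$-guillotine method [M] gave an approximation scheme in the plane; see [CDKR] and [DKH] for its application to rectangular partitions. The table compares these bounds with ours.

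| Dimension | Ratio | Time | Source |
|---|---|---|---|
| 2 | $3+\sqrt3$ | $O(n^2)$ | [GZ1] |
| 2 | $3$ | $O(n^4)$ | [GZ1] |
| 2 | $1.75$ | $O(n^5)$ | [GZ2] |
| 2 | $4$ | $O(n\log n)$ | [GRZ] |
| 2 | $1+\varepsilon$ | $n^{O(1/\varepsilon)}$ | [M], [CDKR] |
| 2 | $1+\varepsilon$ | $2^{2^{O(1/\varepsilon)}}\,n\log n$ | **Theorems 4.1, 4.2** |
| fixed $d$ | $2d$ | $O(n\log n)$ | [GRZ] |
| fixed $d\ge3$ | $2d-4+4/d$ | $O(n^{2d+1})$ | [GRSZ] |
| fixed $d$ | $1+\varepsilon$ | $n^{2^{O_d(1/\varepsilon)}}$ | **Theorem 3.2** |

We know of no earlier planar scheme in which the exponent of $n$ is independent of $\varepsilon$, and of no earlier scheme for any $d\ge3$.

The usual route to a near-linear scheme, Arora's portals [A], meets an obstacle here: an edge that is moved even slightly loses the points it covered. We therefore keep all emptiness conditions exact. Section III shows that some nearly optimal partition arises by repeatedly splitting a box into a bounded number of boxes. Section IV shows that in the plane the emptiness conditions for one such split form a 2-SAT formula. Only the empty margins around clusters of points have to be rounded.

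Several tools are borrowed. Shifting is due to Baker [B] and to Hochbaum and Maass [HM], and it was used with hierarchical grids in [A] and [EJS]. The use of an odd number of diagonal shifts to serve all scales at once is from Chan [C]. The standard tools for 2-SAT are credited in the appendix.

## *II. Preliminaries.*

An instance is a pair $I=(R,P)$, where $R$ is a box in $\mathbb R^d$, $d\ge2$, and $P$ is a nonempty set of $n$ points in its interior. Boxes are closed and axis-parallel, and have positive volume unless they are allowed to be *flat*. Two boxes *overlap* if their interiors meet. We assume $0<\varepsilon\le1$. Arithmetic operations and comparisons of real numbers take unit time.

A *partition* $\Pi$ of $R$ is a finite set of nonoverlapping boxes with union $R$. It is *feasible* if no box has a point of $P$ in its interior. Its *walls* are the parts of the box boundaries interior to $R$, and $L(\Pi)$ is their $(d-1)$-volume. Writing $\operatorname{surf}$ for surface area, put

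$$S(\Pi)=\tfrac12\sum_{B\in\Pi}\operatorname{surf}(B)=L(\Pi)+\tfrac12\operatorname{surf}(R).\tag{1}$$

The least value of $L$ over feasible partitions is $\mathrm{OPT}(I)$. The *restriction* of $\Pi$ to a box $Q\subseteq R$ consists of the boxes $B\cap Q$ for which $B$ overlaps $Q$. Its walls are those of $\Pi$ interior to $Q$.

A partition is *$K$-hierarchical* if it can be obtained from $\{R\}$ by repeatedly replacing a box by an arbitrary partition of it into at most $K$ boxes. The case $K=2$ gives the guillotine partitions. The *induced grid* consists of the facet hyperplanes of $R$ and the axis-orthogonal hyperplanes through the points of $P$.

*Lemma 2.1:* For every feasible $K$-hierarchical partition there is another one, of no greater cost, whose walls lie on the induced grid.

*Proof:* On each axis, between each two consecutive grid coordinates $\xi<\xi'$, choose a threshold uniformly and independently. Move the coordinates in $(\xi,\xi')$ that are below the threshold to $\xi$, and the others to $\xi'$. This map is nondecreasing, fixes the grid coordinates, and preserves every coordinate in expectation.

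Apply it to the endpoints of the sides of all boxes in the hierarchy, and discard flat boxes. Almost surely, a point off the grid lies in a new box exactly when its vector of thresholds lies in the interior of the old box. Hence every split remains a partition. A point of $P$ interior to a new box was interior to the old one, by monotonicity. The volume of a facet is a product of independent side lengths, so its expectation is unchanged. The claim follows from (1). ∎

The next two lemmas concern the plane.

*Lemma 2.2:* A partition of a $W\times H$ rectangle into at least two rectangles has length at least $\min\{W,H\}$.

*Proof:* Otherwise some horizontal line and some vertical line cross the interior without meeting a wall. The rectangle containing their intersection has full width and full height. ∎

*Lemma 2.3:* In $O(n\log n)$ time, a planar instance $I$ can be divided by cuts of total length $L_0$ into empty rectangles and instances $I_i=(R_i,P_i)$ such that

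$$\mathrm{OPT}(I)=L_0+\sum_i\mathrm{OPT}(I_i),\qquad \sum_i\big(\mathrm{OPT}(I_i)+\tfrac12\operatorname{surf}(R_i)\big)\le9\,\mathrm{OPT}(I).$$

*Proof:* Let $R$ have width $W$ and height $H\le W$. The vertical lines through $P$ divide $R$ into strips. Call a strip *wide* if its width is at least $2H$, and cut along the sides of all wide strips.

Suppose a wide strip has $e\le2$ vertical sides interior to $R$. We claim that every feasible partition has wall length at least $eH$ in the closed strip. This is clear if the horizontal walls in the strip have length at least $2H$. Otherwise some vertical line through the interior of the strip misses all walls, and so lies in a rectangle of full height. By feasibility this rectangle is contained in the strip, and at least $e$ of its vertical sides are walls.

We may therefore replace everything in the strip by its $e$ sides without increasing the cost. Doing this for one wide strip after another proves the equality.

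The remaining pieces are maximal runs of strips that are not wide. Consider such a piece, of width $W_i$. Every full-height window of width $2H$ in it has a point in its interior. Lemma 2.2 gives $\mathrm{OPT}(I_i)\ge H\lfloor W_i/2H\rfloor$, so $W_i+H\le2\,\mathrm{OPT}(I_i)+3H$. There are at most $L_0/H+1$ pieces, and $L_0+H\le2\,\mathrm{OPT}(I)$. Summing gives the inequality. ∎

## *III. Approximation by Hierarchical Partitions in Fixed Dimension.*

Our first algorithm finds the best $K$-hierarchical partition.

*Algorithm HIER*

Step 1: List the boxes of $R$ whose facets lie on the induced grid, in order of increasing volume.

Step 2: For each such box $Q$, set $T(Q)=0$ if its interior contains no point of $P$. Otherwise let $T(Q)$ be the minimum of $L(\Gamma)+\sum_{A\in\Gamma}T(A)$ over all partitions $\Gamma$ of $Q$ into at least $2$ and at most $K$ listed boxes.

Step 3: Return the partition that attains $T(R)$.

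*end* of algorithm

To analyze it, we refine an arbitrary partition into a hierarchical one. The construction is used again in section IV.

Translate and scale so that $R=\prod_i[0,w_i]$ with $\max_i w_i=1$. Fix an integer $k\ge4$, an odd positive integer $D$ and a real number $\theta$. Put

$$M=2^k,\qquad K=(M+1)^d\big(2^d+(2^d+1)^d\big).\tag{2}$$

A *shift* is a pair $(r,b)$ with $r\in\{1,\dots,k\}$ and $b\in\{0,\dots,D-1\}$. For $j\ge1$, let $s_j=2^{-r-(j-1)k}$. The *level $j$ grid* consists of the hyperplanes

$$x_i\equiv\theta+b/D\pmod{s_j},\qquad 1\le i\le d.$$

It cuts $R$ into *level $j$ cells*. At level $0$ there are no hyperplanes, the only cell is $R$, and $s_0=1$. The grids are nested, and a cell contains at most $(M+1)^d$ cells of the next level.

Let $\Pi$ be a partition of $R$ into at least two boxes. For $B\in\Pi$ with side lengths $a_1,\dots,a_d$, define

$$t(B)=\min\{a_i:\ a_i<w_i\},\qquad \mu(B)=\operatorname{vol}(B)/t(B).$$

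Since $\mu(B)$ is the volume of a facet of $B$ that is not on the boundary of $R$,

$$\sum_{B\in\Pi}\mu(B)\le2L(\Pi).\tag{3}$$

Call $B$ *$j$-thick* if $t(B)\ge s_j$, and *$j$-thin* otherwise. Every box is $0$-thin, and is thick from some level onward.

Let $C$ be a level $j$ cell and $B$ a $j$-thick box overlapping it. In each direction, $B$ spans $R$ or has length at least $s_j$. So at most one facet hyperplane of $B$ in each direction meets the interior of $C$. In particular, $B$ contains a neighborhood in $C$ of a vertex of $C$. Hence at most $2^d$ thick boxes overlap $C$.

We call $C$ *rough* if some thick box overlapping it has facet hyperplanes of two different directions that meet the interior of $C$. Otherwise $C$ is *plain*. The part of $C$ not covered by thick boxes is divided into *pieces* as follows.

* If $C$ is rough, cut it by every facet hyperplane that meets its interior and belongs to a thick box overlapping it. These at most $d2^d$ sections of $C$ are *level $j$ repair walls*. The pieces are those resulting boxes that are not contained in a thick box. There are at most $(2^d+1)^d$ of them.
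* If $C$ is plain and contained in a thick box, it has no pieces.
* In any other plain cell, each overlapping thick box covers a slab at one end of $C$. Slabs of different directions would overlap, so there are at most two slabs, at opposite ends. The closed box that remains, possibly flat, is the *core* of $C$. It is the only piece, unless it is flat, in which case there is none.

The interior of a core misses all $j$-thick boxes. The core contains every interior point of $C$ that is not interior to a $j$-thick box.

The $j$-thick boxes and the pieces of all level $j$ cells form a partition $\Pi_j$ of $R$. Let $F$ be the volume of the repair walls, summed over all levels. For each $B\in\Pi$, take the last level at which $B$ is thin, and intersect the grid of that level with the interior of $B$. Call these sets the *grid walls*, and let $G$ be their total volume.

*Lemma 3.1:* For every $j\ge1$,

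(a) a level $j-1$ cell overlaps at most $K$ boxes of $\Pi_j$;

(b) every wall point of $\Pi_j$ is on a level $j$ repair wall, on the level $j$ grid, or on the boundary of a $j$-thick box;

(c) every wall point of $\Pi_j$ is on a level $j$ repair wall, on a grid wall, or on a wall of $\Pi$.

*Proof:* Parts (a) and (b) follow from the construction and (2). For (c), let a wall point of $\Pi_j$ be interior to $B\in\Pi$ and not on a level $j$ repair wall. Then $B$ is $j$-thin, and by (b) the point is on the level $j$ grid. Since the grids are nested, it is on a grid wall. ∎

*Lemma 3.2:* For some shift, $G+F\le d^36^d\,L(\Pi)/k+S(\Pi)/D$.

*Proof:* Choose the shift uniformly at random. Each of $2^{-1},2^{-2},\dots$ occurs among the $s_j$ for exactly one value of $r$. Summing geometric series gives, for $t>0$,

$$\mathbb E\sum_{j\ge1:\ s_j>t}\frac t{s_j}\le\frac2k,\qquad \mathbb E\sum_{j\ge1:\ s_j\le t}\frac{s_j}t\le\frac2k.\tag{4}$$

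We first bound $G$. Fix $r$ and $B$, and let $j$ be the last level at which $B$ is thin. If $j=0$, then $B$ contributes nothing. Otherwise, since $D$ is odd, $b/D$ modulo $s_j$ is uniform on the multiples of $s_j/D$. An open interval of length $a$ thus contains at most $a/s_j+1/D$ grid coordinates on average. The average over $b$ of the contribution of $B$ is at most

$$\sum_i\frac{\operatorname{vol}(B)}{a_i}\Big(\frac{a_i}{s_j}+\frac1D\Big)=d\,\mu(B)\frac{t(B)}{s_j}+\frac{\operatorname{surf}(B)}{2D}.$$

By (3) and (4), $\mathbb E\,G\le4dL(\Pi)/k+S(\Pi)/D$.

To bound $F$, fix a level $j\ge1$, and put $\sigma_i=\min\{s_j,w_i\}$ and $V=\prod_i\sigma_i$. A repair wall normal to direction $i$ occurs only if $w_i>s_j$. So the repair walls of one cell have volume at most $d2^dV/s_j$.

Suppose a thick box $B$ makes cells rough through directions $i$ and $l$. Then $a_i,a_l\ge t(B)$ and $\sigma_i=\sigma_l=s_j$. Such a cell has at most two possible positions in each of these two directions. In any other direction $h$ it has at most $a_h/s_j+2\le3a_h/\sigma_h$ positions, because $a_h\ge\sigma_h$. The repair walls of these cells therefore have volume at most

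$$4\cdot3^{d-2}\,\frac{\operatorname{vol}(B)}{a_ia_l}\,\frac{s_j^2}{V}\cdot\frac{d2^dV}{s_j}\ \le\ \frac49\,d\,6^d\,\mu(B)\frac{s_j}{t(B)}.$$

Sum over the fewer than $d^2/2$ pairs of directions, the levels and the boxes. By (3) and (4), $\mathbb E\,F\le\frac89d^36^dL(\Pi)/k$. Finally, $4d\le d^36^d/9$. ∎

*Theorem 3.1:* For every $d\ge2$ and $\varepsilon$ there is a $K=2^{O_d(1/\varepsilon)}$ such that every partition $\Pi$ of a box in $\mathbb R^d$ has a $K$-hierarchical refinement of cost at most $(1+\varepsilon)L(\Pi)$.

*Proof:* We may assume that $\Pi$ has at least two boxes. Take $k=\lceil(d^36^d+1)/\varepsilon\rceil$ and $K$ as in (2). Choose an odd $D$ with $S(\Pi)/D\le L(\Pi)/k$, and use the shift of lemma 3.2.

Initially $R$ is *active*. At stage $j=1,2,\dots$, replace each active box by the restriction of $\Pi_j$ to it. The parts contained in $j$-thick boxes become final, and the others are active. An active box lies in a cell of the level just processed, so each split has at most $K$ parts by lemma 3.1(a).

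The process ends when all boxes of $\Pi$ are thick, and the result refines $\Pi$. By lemma 3.1(c), its cost is at most $L(\Pi)+G+F\le(1+\varepsilon)L(\Pi)$. ∎

*Theorem 3.2:* For fixed $d$ and this value of $K$, algorithm HIER returns a feasible partition of cost at most $(1+\varepsilon)\mathrm{OPT}(I)$ in time $n^{2^{O_d(1/\varepsilon)}}$.

*Proof:* A refinement of a feasible partition is feasible. Apply theorem 3.1 to an optimal partition, and then apply lemma 2.1. The algorithm examines $n^{O(d)}$ boxes, and $n^{O(dK)}$ candidate partitions of each. ∎

## *IV. An $O(n\log n)$ Approximation Scheme for the RG-P Problem.*

Now let $d=2$, and keep the normalization and notation of section III. Take $D=2k+1$. For the analysis, let $\Pi$ be an optimal partition and put $S=S(\Pi)$. We shall compute a feasible partition of length $\mathrm{OPT}(I)+O(S/k)$, and lemma 2.3 will convert this to a relative error. All constants in $O(\cdot)$ in this section are absolute.

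Only the levels up to $J=\lceil\log_2n\rceil+2$ will be used. For every shift, their grid lines have coordinates congruent to $\theta$ modulo $2^{-kJ}/D$. We compute the residues of the $2n$ point coordinates by binary search, in $O(kn\log n)$ time, and choose $\theta$ different from all of them. Then no point of $P$ lies on one of these lines.

**The tree.** Fix a shift. The nodes of our tree are cells that contain points of $P$, and the root is $R$. For a node $v$, let $P_v$ be its set of points, $m_v=|P_v|$, and $s_v$ the scale of its level. Put

$$\ell_v=\lceil\log_2m_v\rceil+2.$$

A node is a *leaf* if it lies exactly $\ell_v$ levels below some ancestor $v$. Otherwise it is *inner*, and its children are its nonempty cells of the next level. Let $h_v$ be the largest number of nodes on a downward path from $v$. Then $h_v\le\ell_v+1$, so

$$2^{h_v}\le16m_v,\qquad \sum_v m_v=O(n\log n).\tag{5}$$

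**Frames.** A *frame* of $v$ is a rectangle, possibly flat, that contains $P_v$. Its four *gaps* are the distances from its sides to the corresponding sides of the bounding rectangle of $P_v$. Put

$$\delta_v=\frac1{kh_v^2},\qquad \tau_v=\delta_vs_vK^{-h_v}.$$

A frame of a node other than the root is *marked* if each gap is at most $4s_v$ and is either $0$ or $\tau_v(1+\delta_v)^i$ for an integer $i\ge0$. The only marked frame of the root is $R$. A gap of a marked frame has $O(k^2h_v^3)$ possible values, and its sides have length at most $9s_v$.

**Layouts and plans.** The *quadrants* of a rectangle $A$ are the four open quadrants that contain the interior of $A$ and have their apex at a corner of $A$.

Suppose frames are given for an inner node $v$ and its children; denote the frame of a node $u$ by $Q_u$. A *layout* is a partition of $Q_v$ into at most $K$ rectangles, called *blocks*, each assigned to at most one child, such that:

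(a) a block assigned to $u$ is contained in $Q_u$;

(b) for every block $A$ and every child $u$ to which $A$ is not assigned, some quadrant of $A$ contains no point of $P_u$.

A flat $Q_v$ has the empty layout, of length $0$.

A *plan* consists of a frame for every node, with $R$ at the root, and a layout for every inner node. The frames need not be nested. The *cost* of the plan is the sum of the lengths of its layouts. The plan is *marked* if all its frames are marked.

The algorithm uses the following subroutine, which is given in the appendix.

*Lemma 4.1:* Let $v$ be an inner node whose points are sorted by each coordinate. In total time $2^{O(K^2)}m_v$ one can compute a value $\lambda$ for every choice of marked frames for $v$ and its children, with these properties.

(a) If there is no layout, then $\lambda=\infty$.

(b) If the shortest layout has length $\lambda^*$, then $\lambda^*\le\lambda\le\lambda^*+\delta_vs_v$.

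For any one choice with finite $\lambda$, a layout of length at most $\lambda$ can be produced within the same time bound.

```
procedure SCHEME(R, P, k)
 begin
  for each of the kD shifts do
   begin
    build the tree;
    for each node v, children first, and each marked frame Q_v do
      if v is a leaf then T(v,Q_v) := 0
      else T(v,Q_v) := minimum of  λ + Σ_u T(u,Q_u)
                       over marked frames Q_u of the children u;
    if T(root,R) is finite then
      trace back a plan of cost at most T(root,R) and call DRAW(root,R);
   end
  return the shortest of the partitions drawn;
 end

procedure DRAW(v, A)
 begin
  if no point of P is interior to A then return;
  if v is a leaf then cut A vertically through each such point
  else
   begin
    draw the walls of the layout of v that are interior to A;
    for each block A' that overlaps A and is assigned to a child u do
      DRAW(u, A ∩ A');
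   end
 end
```

We first establish the lower bounds to which all errors are charged.

*Lemma 4.2:* For every shift,

(i) $\sum_v\delta_vs_v\le8S/k$;

(ii) $\sum_{u\text{ leaf}}m_us_u\le8S/M$.

*Proof:* We claim that for each $h$,

$$\sum_{v:\ h_v=h}s_v\le4S.\tag{6}$$

None of these nodes is an ancestor of another. If the root is among them, the sum is $1\le S$. Otherwise their full grid squares do not overlap, and they lie in the rectangle obtained by enlarging $R$ by $1/2$ on every side.

Extend $\Pi$ to that rectangle by adding the boundary of $R$ and prolonging its two vertical sides. The length becomes $L(\Pi)+2(w_1+w_2)+2\le4S$. The square of $v$ has a point of $P$ in its interior, so by lemma 2.2 its interior contains walls of length at least $s_v$. This proves (6). Part (i) follows because $\sum_hh^{-2}<2$.

For (ii), attribute each leaf to an ancestor $v$ exactly $\ell_v$ levels above it. Such an ancestor has $h_v=\ell_v+1$. The leaves attributed to it contribute at most

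$$m_vs_vM^{1-\ell_v}\le\frac{s_v}M\Big(\frac2M\Big)^{h_v-3}.$$

Now sum over $h_v\ge3$, using (6) and $M\ge4$. ∎

*Lemma 4.3:* Given a marked plan of cost $c$, DRAW produces a feasible partition of length at most $c+72S/M$.

*Proof:* In every call DRAW$(v,A)$, we have $A\subseteq Q_v$, and all points of $P$ interior to $A$ belong to $P_v$. This holds at the root, and it is preserved by conditions (a) and (b) on layouts. By (b), the part of $A$ in an unassigned block has no point in its interior. Hence the result is a feasible partition.

The rectangles passed to any one node do not overlap. So the length drawn at an inner node is at most the length of its layout. At a leaf $u$ it is at most $9s_um_u$. Apply lemma 4.2(ii). ∎

It remains to show that a cheap marked plan exists. We construct a plan and then enlarge its frames.

*Lemma 4.4:* For some shift there is a plan of cost at most $\mathrm{OPT}(I)+O(S/k)$ in which every frame lies in the cell of its node.

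*Proof:* Use the shift of lemma 3.2, for which $G+F=O(S/k)$. Let $Q_v$ be the whole cell if it is rough, and its core if it is plain. The points of $P_v$ are interior to the cell and to no box of $\Pi$. So $Q_v$ is defined and contains $P_v$. At the root it equals $R$.

For an inner node $v$ of level $j$ whose frame is not flat, take the restriction of $\Pi_{j+1}$ to $Q_v$. It has at most $K$ blocks. Assign a block to the child $u$ if it lies in a piece of the cell of $u$. Condition (a) holds because these pieces lie in $Q_u$.

To check (b), let the block $A$ not be assigned to $u$. If $A$ lies in a piece of another cell, a grid line separates it from $P_u$, and (b) follows. Otherwise $A$ lies in a $(j+1)$-thick box $B=[x,x']\times[y,y']$. Either $x'-x\ge s_u$, or $B$ spans $R$ horizontally. In both cases $P_u$ cannot contain both a point with abscissa at most $x$ and a point with abscissa at least $x'$. The same holds vertically.

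By symmetry, suppose that all points of $P_u$ have abscissa less than $x'$ and ordinate less than $y'$. A point of $P_u$ in $(x,\infty)\times(y,\infty)$ would then be interior to $B$, which is impossible. This quadrant contains a quadrant of $A$, so (b) holds.

We now bound the cost. The frames of one level do not overlap, so a point $z$ lies on a wall of at most one layout at each level. Call this an *occurrence* of $z$. The occurrences at a level $j$ that lie on level $j+1$ repair walls contribute at most $F$ over all $j$. Set them aside.

By lemma 3.1(c), the first remaining occurrences of all points contribute at most $L(\Pi)+G$. Suppose that $z$ has its first remaining occurrence at level $j$, and another at level $j'>j$. Then $z$ is interior to a level $j'$ cell, so it is not on the level $j+1$ grid. By lemma 3.1(b), it is on the boundary of a $(j+1)$-thick box, which is also $j'$-thick. Thus $z$ is not interior to a level $j'$ core. Its level $j'$ cell must be rough, and $z$ lies on a level $j'$ repair wall.

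The later occurrences therefore contribute at most $F$. The total cost is at most $L(\Pi)+G+2F$. ∎

*Lemma 4.5:* If a plan has cost $c$ and every frame lies in the cell of its node, then there is a marked plan of cost at most $(1+4/k)c+64S/k$.

*Proof:* Process the nodes other than the root, parents before children. At $v$, leave zero gaps unchanged. Replace each positive gap $g$ of the current frame by the least number $g'\ge g$ of the form $\tau_v(1+\delta_v)^i$ with integer $i\ge0$. Then $g'\le\max\{\tau_v,(1+\delta_v)g\}$.

Realize this change by a continuous, strictly increasing map on each axis. The map is the identity on the projection of the bounding rectangle of $P_v$. It is affine on each of the two gaps, and is a translation beyond each of them. An interval of length $a$ is sent to one of length at most

$$(1+\delta_v)a+2\tau_v.\tag{7}$$

Apply the two maps to all frames and layouts in the subtree of $v$, including those of $v$. They fix $P_v$ and preserve the order of coordinates, so these layouts remain valid. The layout of the parent is unchanged, and it remains valid because $Q_v$ has only grown. Later steps do not alter $Q_v$.

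The values $h_v$ along a downward path are distinct. On such a path, therefore, $\sum\delta_v\le2/k$ and

$$\prod(1+\delta_v)\le e^{2/k}\le1+4/k\le2.$$

If $u$ is in the subtree of $v$, then $s_u\ge s_vM^{-(h_v-1)}$, and so $\tau_v\le\delta_vs_u$. A gap of $u$ is initially at most $s_u$. By (7), it is finally at most $2(s_u+4s_u/k)\le4s_u$. Hence all final frames are marked.

The walls of a layout consist of at most $2K$ segments, namely the top and right sides of blocks that are not on the boundary of the frame. The subtree of $v$ has at most $K^{h_v-1}$ inner nodes. Applying (7) to each segment bounds the final cost by

$$(1+4/k)c+2\sum_vK^{h_v-1}\cdot2K\cdot2\tau_v=(1+4/k)c+8\sum_v\delta_vs_v.$$

Lemma 4.2(i) completes the proof. ∎

The complete algorithm, FAST, makes the cuts of lemma 2.3 and calls SCHEME on each resulting instance.

*Theorem 4.1:* There is an absolute constant $c_0$ such that, with $k=\lceil c_0/\varepsilon\rceil$, algorithm FAST returns a feasible partition of length at most $(1+\varepsilon)\mathrm{OPT}(I)$ for every instance $I$ of the RG-P problem.

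*Proof:* Consider the call of SCHEME on $I_i$, and put $S_i=\mathrm{OPT}(I_i)+\frac12\operatorname{surf}(R_i)$. By lemmas 4.4 and 4.5, some shift has a marked plan of cost at most $\mathrm{OPT}(I_i)+O(S_i/k)$. By lemma 4.1 and induction on the tree, the value of $T$ at the root exceeds this cost by at most $\sum_v\delta_vs_v\le8S_i/k$.

By lemma 4.3, SCHEME returns a feasible partition of length at most $\mathrm{OPT}(I_i)+O(S_i/k)$. Summing and using lemma 2.3 gives a total of at most $(1+O(1/k))\mathrm{OPT}(I)$. ∎

*Theorem 4.2:* With this value of $k$, algorithm FAST runs deterministically in time $2^{2^{O(1/\varepsilon)}}\,n\log n$.

*Proof:* Sort the points once by each coordinate, and keep these orders when distributing points to children. For one shift, building the tree takes $O(Km_v)$ time at node $v$. By lemma 4.1, filling the table and recovering a layout take $2^{O(K^2)}m_v$ time at $v$.

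In DRAW, we pass with each rectangle the list of points in its interior. The lists at one level are disjoint, so a level takes $O(Kn)$ time.

By (5), one shift takes $2^{O(K^2)}n\log n$ time. There are $O(k^2)$ shifts, and $K=2^{O(k)}$. The instances of lemma 2.3 have at most $n$ points altogether. ∎

## *V. Discussion.*

For a rectangle with interior points, every fixed ratio greater than one can be reached in $O(n\log n)$ time. The constants are far too large for practical use, and it would be interesting to make the dependence on $1/\varepsilon$ singly exponential.

Two further questions remain. For $d\ge3$ our scheme is polynomial but not near-linear. The planar argument does not carry over, because the emptiness of an orthant gives clauses with $d$ literals. Also, our results assume that the boundary is a rectangle or a box and that the holes are points. The perimeter of a general rectilinear polygon can greatly exceed the optimal length, and we have no analogue of lemma 2.3 for that case.

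## *Appendix:* Finding the Layouts of a Node in Linear Time.

We prove lemma 4.1. Write $h=h_v$. For a flat $Q_v$ we return $\lambda=0$, so assume that $Q_v$ is not flat.

**Patterns.** A layout uses at most $K+1$ coordinates on each axis. Replacing coordinates by their ranks gives a partition of $[0,p]\times[0,q]$, with $p,q\le K$, into at most $K$ integer rectangles. A *pattern* consists of such a partition, an assignment of blocks to children, and a choice of quadrant for every pair in condition (b) on layouts. There are $2^{O(K^2)}$ patterns.

A *realization* of a pattern is a choice of coordinates $x_0\le\dots\le x_p$ and $y_0\le\dots\le y_q$ for which each chosen quadrant misses its set $P_u$. This is a conjunction of conditions with two alternatives each. For example, $(x_i,\infty)\times(y_l,\infty)$ misses the point $(\xi,\zeta)$ exactly when

$$x_i\ge\xi\quad\text{or}\quad y_l\ge\zeta.\tag{8}$$

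There are at most $Km_v$ such conditions.

For given frames, we require that $[x_0,x_p]\times[y_0,y_q]=Q_v$ and that every block assigned to $u$ lie in $Q_u$. These requirements are $O(K)$ weak upper and lower bounds on single coordinates. A realization that meets them gives a layout once flat blocks are discarded, and every layout arises in this way without flat blocks.

The *nominal length* of a realization is the total length of the top and right sides of its blocks, omitting sides on the boundary of the pattern. It is a sum of at most $2K$ coordinate differences. By (1), it is at least the length of the resulting layout, with equality if no block is flat.

**Queries.** On each axis, the marked frames of $v$ lie in a common interval of length $9s_v$. Divide it into $36Kkh^2$ closed intervals of length $\eta=\delta_vs_v/(4K)$.

A *query* specifies a pattern, marked frames for $v$ and its children, and one of these intervals for each coordinate. It asks whether some realization meets all the resulting bounds. The *value* of the query is obtained from the nominal length by replacing each difference by the largest value that the intervals allow. It is at least the nominal length of any such realization, and exceeds it by at most $4K\eta=\delta_vs_v$.

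For each choice of frames, let $\lambda$ be the least value of a query with a positive answer, or $\infty$ if there is none. This has properties (a) and (b) of lemma 4.1. For each pattern there are $(Kh)^{O(K)}$ queries. It remains to answer them without scanning $P_v$ each time.

**Reduction to 2-SAT.** Let $Z$ be the sorted set consisting of the coordinates of $P_v$, the side coordinates of the marked frames of $v$ and its children, and the interval endpoints. It can be built in time $O(m_v)+(Kh)^{O(1)}$.

Rounding each coordinate down to an element of $Z$ preserves the weak order of the coordinates. It also preserves every true condition $x_i\ge z$ or $x_i\le z$ with $z\in Z$, and likewise for $y_l$. So we may restrict the coordinates to $Z$.

We use the standard threshold encoding (see [HMNT]). Introduce Boolean variables $[x_i\ge z]$ and $[y_l\ge z]$ for $z\in Z\cup\{\infty\}$. They are forced to be true for $z=\min Z$ and false for $z=\infty$. If $z^+$ is the successor of $z$, then $x_i\le z$ is the negation of $[x_i\ge z^+]$. Take the clauses of type (8), the implications

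$$[x_i\ge z^+]\Rightarrow[x_i\ge z],\qquad [x_i\ge z]\Rightarrow[x_{i+1}\ge z],$$

and their analogues for $y$. This gives a 2-SAT formula $\Phi$ of size $O(K(m_v+|Z|))$, which depends only on the pattern. Test it in linear time [APT], and discard the pattern if it is unsatisfiable.

A query asks whether a set $U$ of $O(K)$ literals can be made true together with $\Phi$. This is possible exactly when there are no $\alpha,\beta\in U$ with a path, possibly of length zero, from $\alpha$ to $\neg\beta$ in the implication graph of $\Phi$. Necessity is clear. For sufficiency, the literals reachable from $U$ contain no complementary pair, since paths $\alpha\to\gamma$ and $\beta\to\neg\gamma$ give a path $\alpha\to\neg\beta$. Set these literals true, and take the remaining variables from any satisfying assignment of $\Phi$. A clause with a literal made false by the first step has its other literal made true, so all clauses are satisfied.

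**Reachability.** For each coordinate, its positive literals form a directed path in the implication graph, and so do its negative literals. Thus $O(K)$ paths cover the vertices, and the chain method of [J] applies.

For each of these paths, search backward from its vertices in order, from first to last, never revisiting a vertex. In linear time this labels every literal with the first vertex of the path that it can reach, if there is one. After $O(K^2(m_v+|Z|))$ time for all the paths, a reachability test takes constant time and a query takes $O(K^2)$ time.

Since $h^c\le c^c2^h$ for $c\ge1$, the total time over all patterns is

$$2^{O(K^2)}\big(m_v+(Kh)^{O(K)}\big)\le2^{O(K^2)}(m_v+2^h).$$

By (5), this is $2^{O(K^2)}m_v$. To produce a layout, solve $\Phi$ once more with the literals of the minimizing query added. ∎
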